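\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Val}{\mathsf{V}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|_{p}}

\begin{document}
\title{The Value of Information Exchange in Large Non-cooperative Games\\ with Independent Gaussian Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
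\maketitle

\begin{abstract}
We determine how much players can gain by exchanging information in a class of large random games. Each of $N$ players chooses a bounded scalar action. Its cost depends on that action, a private type, the mean action, and a weighted sum of all actions with independent Gaussian weights. Performance is a population average, such as the average Nash gap or the average cost. Under a Lipschitz condition, we prove that no protocol with $N^{2-\eta}$ bits, for any fixed $\eta>0$, asymptotically beats the value of an explicit single-agent control problem, even if every player knows its own cost function. The same value is approached with no messages at all, from a number of noisy cost observations that does not grow with $N$. This second result assumes synchronous rounds, a known population model, and an identifiability condition on the costs. With $O(N^2\log N)$ bits the true optimum is approached, and it can be strictly better. For strongly convex costs with Lipschitz marginal costs, we obtain an exact alternative: approximate Nash equilibria need either no information exchange or $N^{2-o(1)}$ bits. The main tool is a simulation of communication protocols on the rows of a Gaussian matrix by few matrix--vector products.
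\end{abstract}

\section{Introduction}\label{sec:intro}
Many algorithms for non-cooperative games rely on a center or on a communication network. Li, Sheng, Peng and Wang~\cite{li} study players who have neither and who see only noisy values of their own costs. They combine simultaneous perturbation~\cite{spall} with mirror descent and prove convergence to the Nash equilibrium of a strongly monotone game; see also~\cite{bravo,dfr}. Their work raises the question of what is lost by giving up information exchange. Messages might let the players find an equilibrium when monotonicity fails. They might also lead to a better approximate equilibrium, or to an outcome with lower costs.

An answer requires bounds that hold for all communication protocols. Such bounds are known for specially constructed games~\cite{hm,br,gr}, and they concern the order of growth of the number of bits. For typical large games, statistical physics predicts a transition between convergence and chaos for particular dynamics~\cite{od,gf,cg}, as it does for random neural networks and ecosystems~\cite{scs,bunin}. Those predictions do not restrict other algorithms. In random optimization and estimation, exact limits of performance are known for first-order or Lipschitz algorithms~\cite{mw,ams,hs}. A communication protocol need not belong to either class, since one bit can be an arbitrary function of everything its sender knows.

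We answer the question for games with scalar actions and independent Gaussian interaction coefficients, as the number $N$ of players grows. The class contains Cournot markets with random cross-price effects, and no monotonicity is imposed. To each criterion $\varphi$ that is averaged over the players we attach a number $\Val(\varphi)$, the value of a control problem for one agent and one Brownian motion. Costs and criteria are assumed throughout to satisfy the Lipschitz condition~\eqref{eq:regular}. There are three main results.
\begin{itemize}
\item \emph{No exchange attains $\Val(\varphi)$.} Suppose that a player's cost curve identifies its type and the interaction term it faces. Then synchronous players who know the population model, but not the realized game, can come within any $\varepsilon>0$ of $\Val(\varphi)$ in expectation. They use only their own noisy costs, for a number of rounds independent of $N$ (Theorem~\ref{thm:upper}).
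\item \emph{Subquadratic exchange does not beat $\Val(\varphi)$.} This holds for every protocol with $N^{2-\eta}$ bits, where $\eta>0$ is fixed. The players may know their own cost functions and have unlimited computing power (Theorem~\ref{thm:lower}). The exponent $2$ is optimal, since $O(N^2\log N)$ bits disclose the game to sufficient accuracy.
\item \emph{Equilibria need no exchange or nearly full disclosure.} Suppose in addition that costs are strongly convex in the own action, with Lipschitz marginal costs. One scalar inequality then decides whether a small average Nash gap is reachable without messages or requires $N^{2-o(1)}$ bits (Theorem~\ref{thm:nash}). In our Cournot example with large capacities, monotonicity ends at interaction strength $1/\sqrt2$, while messages become necessary at $\sqrt2$.
\end{itemize}

The central step is Theorem~\ref{thm:lift}. It replaces a protocol among the owners of the rows of a Gaussian matrix $G$ by a short sequence of products $Gv$, with no product by $G^\top$. Simulations of protocols by query algorithms are known as lifting theorems~\cite{gpw}. They usually encode the input with a gadget, whereas our players hold the rows themselves. The weakness of algorithms that cannot multiply by the transpose was proved for linear systems in~\cite{dem}. We borrow the use of score functions of transcripts from~\cite{bho}, and Gaussian conditioning and orthogonalization from~\cite{bolthausen,mw}. The description of attainable outcomes by orthogonal increments and stochastic control follows the approach of~\cite{ams,mz}.

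Section~\ref{sec:PF} gives the model and the control problem. Section~\ref{sec:SL} constructs the learning algorithm, and Section~\ref{sec:IE} proves the bound for protocols. Section~\ref{sec:NE} treats Nash equilibria and the examples. Section~\ref{sec:con} lists open problems.

\section{Problem Formulation}\label{sec:PF}
This section describes the games, the two kinds of information that we compare, and the limit problem.

\subsection{Problem Statement}
Each player $i\in\{1,\ldots,N\}$ chooses $x_i\in X=[0,R]$. The types $\theta_i$ are independent with law $\nu$ on a compact set $\Theta\subset\RR^d$. The $N\times N$ matrix $G$ has independent standard Gaussian entries and is independent of the types. Its $i$-th row is $G_i$. The cost of player $i$ is
\begin{equation}\label{eq:game}
f_i(x)=u\big(x_i,z_i(x),\bar x,\theta_i\big),\qquad z(x)=\frac{Gx}{\sqrt N},\qquad \bar x=\frac1N\sum_{j=1}^Nx_j .
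\end{equation}
We call $z_i(x)$ the \emph{field} of player $i$. The \emph{population model} $(R,u,\nu)$ does not depend on $N$.

A \emph{criterion} is a function $\varphi:X\times\RR\times X\times\Theta\to\RR$. The aim is to find a profile with a small value of
$$J_\varphi(x)=\frac1N\sum_{i=1}^N\varphi\big(x_i,z_i(x),\bar x,\theta_i\big).$$
The choice $\varphi=u$ gives the average cost. The choice
$$\varphi_{\rm NE}(y,z,a,\theta)=u(y,z,a,\theta)-\min_{y'\in X}u(y',z,a,\theta)$$
gives, up to a vanishing error, the average Nash gap
$$\Gap(x)=\frac1N\sum_{i=1}^N\Big[f_i(x)-\min_{y\in X}f_i(y,x_{-i})\Big].$$

\begin{definition}\label{def:rule}
In a \emph{rule without information exchange}, all players run the same program with independent private randomness. In each round every player chooses an action in $X$ and observes only its own cost plus noise. Given the game, the private randomness and the past, the noise has mean zero and variance at most $\sigma^2$. After the last round player $i$ outputs $\widehat x_i\in X$. The program may depend on the population model, on $\sigma$ and on the criterion, but not on $N$, $G$ or the types.
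\end{definition}

\begin{definition}\label{def:protocol}
In a \emph{protocol}, player $i$ knows $(\theta_i,G_i)$, and hence $f_i$. The players write bits on a public board. The board and the public randomness determine who writes next and when the protocol stops. Each bit, and each final action $\widehat x_i\in X$, is an arbitrary measurable function of the player's information and of private and public randomness. The board may also call for rounds of play. In such a round each player observes its own cost plus independent Gaussian noise of a fixed positive variance.

A sequence of protocols, one for each $N$, is \emph{subquadratic} if for some fixed $\eta\in(0,1)$ it uses at most $N^{2-\eta}$ bits and at most $N^{1-\eta}$ rounds of play.
\end{definition}

\begin{remark}
The paper~\cite{li} distinguishes players who know their cost functions from players who can only sample them. Our rules use samples of the realized costs, although they are tuned to the population model. Our protocols have both kinds of information. They include any center that queries the players and any network with a public schedule, because all messages sent by players can be copied to the board.
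\end{remark}

\begin{example}\label{ex:cournot}
(Cournot competition with random cross-price effects). Firm $i$ produces $x_i\in[0,R]$ and earns the unit margin $1-\frac12x_i-\mu\bar x-gz_i(x)$, where $\mu,g>0$. The parameter $\mu$ is the mean substitutability of the products, and $g$ measures its dispersion. There is a single type, and
$$u(y,z,a)=y\big(\tfrac12y+\mu a+gz-1\big).$$
\end{example}

\subsection{Assumptions}
A function $\varphi$ is \emph{regular} if there is $L<\infty$ such that, for all arguments,
\begin{equation}\label{eq:regular}
|\varphi(y,z,a,\theta)-\varphi(y',z',a',\theta')|\le L\Big[(1+|z|)\big(|y-y'|+\|\theta-\theta'\|\big)+|z-z'|+|a-a'|\Big].
\end{equation}
A regular function grows at most linearly in $z$. If $u$ is regular, then so is $\varphi_{\rm NE}$.

\begin{assumption}\label{as:reg}
The cost $u$ and the criterion $\varphi$ are regular.
\end{assumption}

\begin{assumption}\label{as:id}
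The map $\theta\mapsto u(\cdot,0,0,\theta)$ is injective. For each $(a,\theta)$, the map $z\mapsto u(\cdot,z,a,\theta)$ is injective.
\end{assumption}

Both maps take values in the space $C(X)$ of continuous functions with the supremum norm. Example~\ref{ex:cournot} satisfies both assumptions. Assumption~\ref{as:id} is not needed for the bound on protocols.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. On $\RR^N$ we also use $\langle x,x'\rangle_N=x^\top x'/N$ and $\|x\|_N=\|x\|/\sqrt N$. Constants $C$ do not depend on $N$. We often use the standard bound $\PP(\|G\|>2\sqrt N+t)\le e^{-t^2/2}$.

\subsection{The Limit Problem}
\begin{definition}\label{def:control}
A \emph{control} consists of a filtration $(\mathcal A_q)_{q\ge0}$, a standard Brownian motion $W$ with respect to it, an $\mathcal A_0$-measurable type $\theta\sim\nu$, and a random variable $Y\in X$. Put $Q=\E Y^2$. The control is \emph{admissible} if
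\begin{equation}\label{eq:adm}
\E\Big[\big(\E[Y\mid\mathcal A_q]\big)^2\Big]\ge q\qquad\text{for all }q\in[0,Q].
\end{equation}
We define
$$\Val(\varphi)=\inf\big\{\E\,\varphi(Y,W_Q,\E Y,\theta):\ \text{admissible controls}\big\}.$$
\end{definition}

Here $Y$ is the final action of a typical player and $W_Q$ is its final field. The constraint has the following meaning. To reveal a part of the field with variance $q$, the players must already be able to predict a part of their final actions with second moment $q$. Constant $Y$ are admissible, and $\Val(\varphi)$ is finite for regular $\varphi$.

\section{Stochastic Learning}\label{sec:SL}
Our algorithm works in periods. During a period each player estimates its cost curve. At the end of the period it revises its action.

\subsection{Simultaneous Perturbation}
We need whole cost curves, so we use perturbations that are large but rare, as in regret testing~\cite{fy}. Fix a base profile $x\in X^N$, a trial action $y\in X$ and an integer $\ell$. Play $\ell$ blocks of $\ell$ rounds. In each block every player independently picks one round uniformly at random. It plays $y$ in that round and $x_i$ in the others. Let $\widehat u_i(y)$ be the average of the $\ell$ observations of player $i$ in the rounds that it picked.

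\begin{lemma}\label{lem:probe}
Suppose that $u$ is regular. For any base profile determined before these rounds,
$$\E\,\frac1N\sum_{i=1}^N\big(\widehat u_i(y)-u(y,z_i(x),\bar x,\theta_i)\big)^2\le C\Big(\frac1\ell+\frac1N\Big),$$
where $C$ depends only on $L$, $R$ and $\sigma$.
\end{lemma}
\begin{proof}
The averaged noise has second moment at most $\sigma^2/\ell$. Put $e=y\mathbf 1-x$. In the round picked by $i$ in a given block, the profile is $x'_j=x_j+\delta_je_j$. Here $\delta_i=1$, and the other $\delta_j$ are independent Bernoulli variables with mean $1/\ell$. Separating mean and variance gives
$$\E\big[(z_i(x')-z_i(x))^2\mid G,x\big]\le\frac{2z_i(e)^2}{\ell^2}+\frac{2R^2G_{ii}^2}{N}+\frac{R^2\|G_i\|^2}{N\ell}.$$
Moreover $\|z(e)\|_N^2\le R^2\|G\|^2/N$ and $\E(\bar x'-\bar x)^2\le R^2(1/\ell+1/N)$. Now use~\eqref{eq:regular}, apply Jensen's inequality to the average over blocks, and average over $i$.
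\end{proof}

\subsection{Updates with Inertia}
We next turn an admissible control into a finite sequence of feasible actions. At each step the agent either keeps its action or switches to its current forecast of $Y$.

Fix an admissible control with $Q>0$ and an integer $K\ge1$. Put $\Delta=Q/K$ and $Y_k=\E[Y\mid\mathcal A_{k\Delta}]\in X$. By~\eqref{eq:adm},
$$p_k=\frac{\Delta}{\E Y_k^2-(k-1)\Delta}\in(0,1],\qquad k=1,\ldots,K.$$
Let $m_0=0$. Using independent coins, let $m_k=Y_k$ with probability $p_k$, and $m_k=m_{k-1}$ otherwise. For $0\le k\le K$ define
$$w_k=W_{(k+1)\Delta}-W_\Delta,\qquad a_k=\E m_k,\qquad \Gamma_k=u(\cdot,w_k,a_k,\theta)\in C(X).$$

\begin{lemma}\label{lem:plan}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:id} hold.\\
(a) We have $m_K=Y$, $\E|w_K-W_Q|\le2\sqrt\Delta$, and $\E[m_km_l]=\Delta\min(k,l)$.\\
(b) Let $U$ be uniform on $[0,1]^K$ and independent of $(\theta,W)$. There are Borel maps $\chi_k$ with values in $X$ such that replacing every $m_k$, $k\geq1$, by $\chi_k(\Gamma_0,\ldots,\Gamma_{k-1},U)$ preserves the joint law of $(\theta,(m_k,w_k)_{k\le K})$.
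\end{lemma}
\begin{proof}
(a) Since $\E Y_K^2\ge Q=\E Y^2$, we have $Y_K=Y$ and $p_K=1$. The bound on $w_K$ follows from $w_K-W_Q=(W_{Q+\Delta}-W_Q)-W_\Delta$. By induction on $k$,
$$\E m_k^2=\E[Ym_k]=p_k\E Y_k^2+(1-p_k)(k-1)\Delta=k\Delta .$$
For $l<k$ we have $\E[Y_km_l]=\E[Ym_l]=l\Delta$. A second induction gives
$$\E[m_km_l]=p_k\,l\Delta+(1-p_k)\E[m_{k-1}m_l]=l\Delta.$$

(b) The increment $w_k-w_{k-1}$ is independent of $(\theta,m_1,\ldots,m_k,w_1,\ldots,w_{k-1})$. We can therefore generate the sequence by drawing $m_k$ from its conditional law given $(\theta,(m_l,w_l)_{l<k})$, applying the conditional quantile function to $U_k$. This makes $m_k$ a Borel function of $(\theta,w_1,\ldots,w_{k-1},U)$.

We have $w_0=a_0=0$. By Assumption~\ref{as:id}, the continuous map $(\theta,w_1,\ldots,w_{k-1})\mapsto(\Gamma_0,\ldots,\Gamma_{k-1})$ is injective. Its domain is a countable union of compact sets, so its image and its inverse are Borel. Compose with the inverse, and set $\chi_k=0$ off the image.
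\end{proof}

\subsection{Stochastic Distributed Learning Algorithm}
Algorithm~\ref{alg} applies Lipschitz approximations $\widetilde\chi_k$ of these maps to the estimated curves. It uses $\sum_{k<K}(n_k+1)\ell_k^2$ rounds, and every action played lies in $X$.

\begin{algorithm}[h]
\caption{Learning from cost curves (player $i$)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} integers $(n_k,\ell_k)_{0\le k<K}$ and Lipschitz maps $\widetilde\chi_1,\ldots,\widetilde\chi_K$ with values in $X$.
\STATE Draw $U_i$ uniformly from $[0,1]^K$ and set $x_i^0=0$.
\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE With base action $x_i^k$ and $\ell=\ell_k$, compute $\widehat u_i(y)$ for $y=0,R/n_k,2R/n_k,\ldots,R$.
\STATE Interpolate these values linearly to obtain $\widehat\Gamma_i^k\in C(X)$.
\STATE Set $x_i^{k+1}=\widetilde\chi_{k+1}(\widehat\Gamma_i^0,\ldots,\widehat\Gamma_i^k,U_i)$.
\ENDFOR
\STATE {\bfseries Output:} $\widehat x_i=x_i^K$.
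\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:id} hold. For every $\varepsilon>0$, the inputs of Algorithm~\ref{alg} can be chosen independently of $N$ so that
$$\limsup_{N\to\infty}\E J_\varphi(\widehat x)\le\Val(\varphi)+\varepsilon .$$
\end{theorem}
\begin{proof}
Take an admissible control with value at most $\Val(\varphi)+\varepsilon/3$. If $Q=0$, the output $\widehat x=0$ suffices. Otherwise choose $K$ with $2L\sqrt\Delta\le\varepsilon/3$. Lemma~\ref{lem:plan} gives
\begin{equation}\label{eq:planvalue}
\E\varphi(m_K,w_K,a_K,\theta)\le\Val(\varphi)+2\varepsilon/3 .
\end{equation}

\emph{An ideal trajectory.} We define vectors $m^k,w^k\in\RR^N$ from $G$, the types and the $U_i$. Start from $m^0=w^0=0$ and write $\Gamma_i^k=u(\cdot,w_i^k,a_k,\theta_i)$. At step $k\ge1$ set
$$m_i^k=\chi_k(\Gamma_i^0,\ldots,\Gamma_i^{k-1},U_i),\qquad w^k=w^{k-1}+\sqrt\Delta\,Gv_k .$$
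Here $v_k$ is the unit vector obtained by the Gram--Schmidt procedure from $m^k$ and $v_1,\ldots,v_{k-1}$. In the degenerate case it is any measurably chosen unit vector orthogonal to $v_1,\ldots,v_{k-1}$.

By induction, given the types, the $U_i$ and $Gv_1,\ldots,Gv_{k-1}$, the restriction of $G$ to the orthogonal complement of $v_1,\ldots,v_{k-1}$ is standard Gaussian. Thus $Gv_k$ is a standard Gaussian vector independent of this information. It follows that the tuples $(\theta_i,(m_i^k,w_i^k)_k)$ are independent copies of $(\theta,(m_k,w_k)_k)$.

By the law of large numbers, $\langle m^k,m^l\rangle_N\to\Delta\min(k,l)$ in probability. The limit matrix is positive definite, and its Cholesky factor has all entries on and below the diagonal equal to $\sqrt\Delta$. Hence $\|m^k/\sqrt N-\sqrt\Delta\sum_{l\le k}v_l\|\to0$ in probability. This norm is bounded, so multiplication by $G$ gives
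\begin{equation}\label{eq:ideal}
\E\|z(m^k)-w^k\|_N^2\to0 .
\end{equation}
Also $\E(\bar m^k-a_k)^2\to0$.

\emph{Tracking the ideal trajectory.} Define
$$e_k=\limsup_N\big(\E\|x^k-m^k\|_N^2\big)^{1/2},\qquad e_k'=\limsup_N\Big(\E\frac1N\sum_i\|\widehat\Gamma_i^k-\Gamma_i^k\|_\infty^2\Big)^{1/2}.$$
Then $e_0=0$. The error in $\widehat\Gamma_i^k$ has three parts. The error of estimation is bounded by summing Lemma~\ref{lem:probe} over the grid. The error of interpolating $\Gamma_i^k$ is at most $L(1+|w_i^k|)R/n_k$. The remaining error is at most $L|z_i(x^k)-w_i^k|+L|\bar x^k-a_k|$. Using~\eqref{eq:ideal}, we get
$$e_k'\le C\big(\sqrt{n_k/\ell_k}+1/n_k+e_k\big).$$
Let $\Lambda_k$ be the Lipschitz constant of $\widetilde\chi_k$. Let $\delta_k$ be its $L^2$ distance from $\chi_k$ under the law of $(\Gamma_0,\ldots,\Gamma_{k-1},U)$. Then
$$e_{k+1}\le\delta_{k+1}+\Lambda_{k+1}(e_0'+\cdots+e_k').$$
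Bounded Lipschitz functions are dense in $L^2$ of a Borel probability measure on a metric space. After projection onto $X$, they make $\delta_k$ as small as we wish.

We claim that the inputs of the first $k$ periods can make $e_0,\ldots,e_k$ and $e'_0,\ldots,e'_{k-1}$ simultaneously as small as we wish. To pass from $k$ to $k+1$, first choose $\widetilde\chi_{k+1}$, which fixes $\Lambda_{k+1}$. Next apply the claim for $k$ with a tolerance that is small relative to $1/(1+\Lambda_{k+1})$. Finally take $n_k$ and then $\ell_k$ large. The two displayed inequalities complete the induction.

By~\eqref{eq:regular}, \eqref{eq:ideal} and the Cauchy--Schwarz inequality,
$$\limsup_N\E J_\varphi(x^K)\le\E\varphi(m_K,w_K,a_K,\theta)+Ce_K .$$
Choose the inputs so that $Ce_K\le\varepsilon/3$, and use~\eqref{eq:planvalue}.
\end{proof}

\section{Learning with Information Exchange}\label{sec:IE}
We now show that subquadratic protocols do no better. We first treat procedures that see a Gaussian matrix one direction at a time. We then reduce every protocol to such a procedure.

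\subsection{Gaussian Explorations}
\begin{definition}
An \emph{exploration} of length $k$ consists of a filtration $(\mathcal F_j)_{j=0}^k$, orthonormal random vectors $v_1,\ldots,v_k\in\RR^N$, and random vectors $Z_1,\ldots,Z_k\in\RR^N$. The vector $v_j$ is $\mathcal F_{j-1}$-measurable. The vector $Z_j$ is $\mathcal F_j$-measurable, standard Gaussian, and independent of $\mathcal F_{j-1}$. We write $V$ and $Z$ for the matrices with these columns.
\end{definition}

\begin{proposition}\label{prop:explore}
Let $\varphi$ be regular and $\varepsilon>0$. For each $N$ take deterministic types and an exploration of length $k=o(N/\log N)$. Suppose that the empirical law of the types converges weakly to $\nu$. With probability tending to one, every $c\in\RR^k$ for which $x=\sqrt N\,Vc$ lies in $X^N$ satisfies
\begin{equation}\label{eq:explore}
\frac1N\sum_{i=1}^N\varphi\big(x_i,(Zc)_i,\bar x,\theta_i\big)\ge\Val(\varphi)-\varepsilon .
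\end{equation}
\end{proposition}
\begin{proof}
Choose $K$ so that $\Delta=R^2/K$ satisfies $2L\sqrt\Delta<\varepsilon$. Every relevant $c$ has $\|c\|\le R$. Let $\mathcal C_N$ be a $1/N$-net of this ball with at most $(1+2RN)^k=e^{o(N)}$ points.

\emph{Checkpoints.} Fix $c\in\mathcal C_N$. For $l=0,\ldots,K$, let $j_l$ be the largest $j\in\{0,\ldots,k\}$ with $c_1^2+\cdots+c_j^2\le l\Delta$. Put
$$r_l=\sum_{j\le j_l}c_j^2,\qquad w^l=\sum_{j\le j_l}c_jZ_j,\qquad m^l=\sqrt N\sum_{j\le\min(j_l+1,k)}c_jv_j .$$
Then $r_l\le l\Delta$, $r_K=\|c\|^2$ and $w^K=Zc$. Both $w^l$ and $m^l$ are $\mathcal F_{j_l}$-measurable, and
\begin{equation}\label{eq:proj}
\langle\sqrt N\,Vc,m^l\rangle_N=\|m^l\|_N^2\ge\min(l\Delta,\|c\|^2).
\end{equation}
The coordinates of $w^{l+1}-w^l$ are independent centered Gaussians with variance $r_{l+1}-r_l$. They are independent of $\mathcal F_{j_l}$.

Let $\psi,\psi'$ be sines or cosines of linear forms with rational coefficients, and let $\zeta$ be standard Gaussian. By Hoeffding's inequality conditional on $\mathcal F_{j_l}$, the absolute value of
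\begin{equation}\label{eq:test}
\frac1N\sum_i\psi\big(\theta_i,(m_i^h,w_i^h)_{h\le l}\big)\Big[\psi'(w_i^{l+1}-w_i^l)-\E\psi'\big(\sqrt{r_{l+1}-r_l}\,\zeta\big)\Big]
\end{equation}
exceeds $\delta$ with probability at most $2e^{-N\delta^2/2}$. There are countably many triples $(l,\psi,\psi')$. A union bound and a diagonal argument give events $\mathcal E_N$ with $\PP(\mathcal E_N)\to1$ and two properties. First, $\|Z\|\le3\sqrt N$ on $\mathcal E_N$. Second, for each triple, \eqref{eq:test} tends to zero uniformly over $\mathcal E_N$ and $c\in\mathcal C_N$.

\emph{Passing to the limit.} Suppose that for infinitely many $N$, some outcome in $\mathcal E_N$ and some $c^*$ with $x=\sqrt N\,Vc^*\in X^N$ violate~\eqref{eq:explore}. Fix these outcomes, and form the checkpoints of a nearest point $c\in\mathcal C_N$. The empirical laws of $(\theta_i,x_i,(m_i^l,w_i^l)_l)$ have bounded second moments. Along a subsequence they converge weakly to the law of some $(\theta,Y,(m_l,w_l)_l)$. We may assume that $\|m^l\|_N^2\to\varrho_l$ and that each $r_l$ converges. We keep the name $r_l$ for the limit.

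We have $\theta\sim\nu$ and $Q:=\E Y^2=r_K$. Functions of linear growth are uniformly integrable here. Therefore
$$\E\varphi(Y,w_K,\E Y,\theta)\le\Val(\varphi)-\varepsilon,\qquad \E[Ym_l]=\varrho_l\ge\min(l\Delta,Q),$$
where the second statement uses~\eqref{eq:proj}. Fatou's lemma gives $\E m_l^2\le\varrho_l$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pred}
\E\big[(\E[Y\mid m_l])^2\big]\ge\varrho_l\ge\min(l\Delta,Q).
\end{equation}
Since~\eqref{eq:test} vanishes in the limit, $w_{l+1}-w_l$ is centered Gaussian with variance $r_{l+1}-r_l$ and is independent of $(\theta,(m_h,w_h)_{h\le l})$.

\emph{Constructing a control.} Join the points $(r_l,w_l)$ by independent Brownian bridges, and continue after time $Q$ with an independent Brownian motion. Call the resulting path $W$. Let $\mathcal A_q$ be generated by $\theta$, by $W$ up to time $q$, and by the $m_l$ with $r_l\le q$. The independence just proved shows that $W$ is a Brownian motion for this filtration.

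For $q\le Q$, the index $l=\lceil q/\Delta\rceil$ satisfies $l\le K$ and $r_l\le q+\Delta$. Hence~\eqref{eq:pred} gives $\E[(\E[Y\mid\mathcal A_{q+\Delta}])^2]\ge q$. Thus $Y$ is admissible for the filtration $(\mathcal A_{q+\Delta})_q$ and the Brownian motion $W'_q=W_{q+\Delta}-W_\Delta$. Since $\E|W'_Q-w_K|\le2\sqrt\Delta$, we obtain $\Val(\varphi)\le\Val(\varphi)-\varepsilon+2L\sqrt\Delta$. This contradicts the choice of $K$.
\end{proof}

\subsection{From Messages to Explorations}
For a random $N\times N$ matrix $A$, write $\sn{A}=(\E\tr(AA^\top)^{p/2})^{1/p}$. Then $\E\|A\|^p\le\sn{A}^p\le N\,\E\|A\|^p$. We use five known results.

\begin{lemma}\label{lem:tools}
Let $2\le p<\infty$. The constants $C_p$ in (a)--(c) depend only on $p$.

\noindent(a) \cite{burkholder}. If $d_t$ are martingale differences in $\RR^N$, then $\E(\sum_t\|d_t\|^2)^{p/2}\le C_p\E\|\sum_td_t\|^p$.

\noindent(b) \cite[Burkholder--Gundy inequality]{px}. If $M_t$ are matrix martingale differences, then
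$$\sn{\textstyle\sum_tM_t}\le C_p\max\Big\{\sn{(\textstyle\sum_tM_tM_t^\top)^{1/2}},\ \sn{(\textstyle\sum_tM_t^\top M_t)^{1/2}}\Big\}.$$

\noindent(c) \cite[Stein inequality]{px}. Let $A$ have columns $A_j$, and let $\mathcal G_1\subset\cdots\subset\mathcal G_N$ be $\sigma$-fields. The matrix $A'$ with columns $\E[A_j\mid\mathcal G_j]$ satisfies $\sn{A'}\le C_p\sn{A}$.

\noindent(d) \cite{tropp}. Let $T_i$ be independent positive semidefinite $N\times N$ matrices with $\|T_i\|\le\omega$ and $\|\sum_i\E T_i\|\le\lambda$. Then $\PP(\|\sum_iT_i\|>6\lambda)\le N2^{-6\lambda/\omega}$.

\noindent(e) \cite{follmer,lehec}. Let $\xi\in\RR^N$ have density $f$ with respect to the standard Gaussian law. Suppose that $f$ is smooth, positive and bounded, with bounded gradient. Let $B(s)$ be $s\xi$ plus an independent standard Brownian bridge on $[0,1]$. Then
$$\xi-\int_0^1\E\big[\nabla\log f(\xi)\mid B(r),\,r\le s\big]\,ds$$
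is standard Gaussian.
\end{lemma}

Part (c) is the row form of the noncommutative Stein inequality, since $AA^\top=\sum_jA_jA_j^\top$. Part (e) is Girsanov's theorem: the law of $B$ has density $f(B(1))$ with respect to Wiener measure, and the integrand is its drift.

Consider a deterministic protocol without rounds of play, in which player $i$ holds $G_i$. We call a bit \emph{free} if the preceding transcript determines it. Every other bit is \emph{charged} to its writer.

\begin{theorem}\label{thm:lift}
Fix $\alpha\in(0,1)$. Consider such a protocol with at most $N^2$ bits, of which at most $n_*=\lceil N^{1-\alpha}\rceil$ are charged to each player. Let $\widehat x\in\RR^N$ be a function of its transcript. On an extension of the probability space there is an exploration of length $N$ such that, with probability $1-o(1)$,
$$\widehat x\in\operatorname{span}\{v_j:j\le N^{1-\alpha/4}\}\qquad\text{and}\qquad\|GV-Z\|\le N^{1/2-\alpha/10}.$$
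The term $o(1)$ is uniform over protocols.
\end{theorem}

The idea is to record the directions about which the board carries information. We add a direction to the exploration while that information is still small. The product of the matrix with this direction is then close to a fresh Gaussian vector.

\begin{proof}
Pad the protocol with free bits to a fixed length $D$, where $1\le D\le N^2$. Let $\Pi_t$ be the first $t$ bits and $i_t$ the writer of bit $t$. Transcripts of probability zero are ignored. Set
$$\tau=N^{-\alpha/8},\qquad\rho=\sqrt{1-\tau^2},\qquad\omega=N^{1-\alpha/2},\qquad\lambda=N^{1-\alpha/4}.$$
Write $G=\rho H+\tau\Xi$ with independent standard Gaussian matrices $H$ and $\Xi$. With probability $1-o(1)$,
\begin{equation}\label{eq:GH}
\|G-H\|\le6\tau\sqrt N=6N^{1/2-\alpha/8}.
\end{equation}

\emph{Step 1: scores.} For a transcript $\pi$ of length $t$, the event $\{\Pi_t=\pi\}$ has the form $\bigcap_i\{G_i\in\mathcal S_{i,\pi}\}$ for Borel sets $\mathcal S_{i,\pi}$. Hence
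\begin{equation}\label{eq:product}
\PP(\Pi_t=\pi\mid H)=\prod_{i=1}^Np_{i,\pi}(H_i),\qquad p_{i,\pi}(h)=\PP(\rho h+\tau\Xi_i\in\mathcal S_{i,\pi}).
\end{equation}
Each $p_{i,\pi}$ is smooth, positive and bounded, with bounded gradient. Let $s_{i,t}=\nabla\log p_{i,\Pi_t}(H_i)$, and let $S_t$ be the matrix with rows $s_{i,t}^\top$. Then $S_0=0$, and only row $i_t$ changes at time $t$. We write $S_t-S_{t-1}=\mathbf e_{i_t}d_t^\top$, where $\mathbf e_i$ is the $i$-th coordinate vector.

Suppose that player $i$ writes after $\pi$. Given $H$, each possible extension $\pi'$ has probability $p_{i,\pi'}(H_i)/p_{i,\pi}(H_i)$. Since $\sum_{\pi'}p_{i,\pi'}=p_{i,\pi}$,
$$\sum_{\pi'}\frac{p_{i,\pi'}}{p_{i,\pi}}\nabla\log p_{i,\pi'}=\nabla\log p_{i,\pi},\qquad\sum_{\pi'}\frac{p_{i,\pi'}}{p_{i,\pi}}\cdot\frac1{p_{i,\pi'}}\le\frac2{p_{i,\pi}}.$$
The first identity says that $S_t$ is a martingale for $\sigma(H,\Pi_t)$. Let $n_i(t)$ count the bits charged to $i$ by time $t$. The second inequality shows that $2^{-n_i(t)}/p_{i,\Pi_t}(H_i)$ is a supermartingale. Thus
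\begin{equation}\label{eq:inv}
\E\big[1/p_{i,\Pi_D}(H_i)\big]\le2^{n_*}.
\end{equation}

Differentiating the Gaussian density gives $\nabla\log p_{i,\pi}(h)=(\rho/\tau)e$, where $e=\E[\Xi_i\mid\mathcal B]$ and $\mathcal B=\{\rho h+\tau\Xi_i\in\mathcal S_{i,\pi}\}$. By Jensen's inequality,
$$\exp(\|e\|^2)\le\E[\exp(e^\top\Xi_i)\mid\mathcal B]\le\exp(\|e\|^2/2)/\PP(\mathcal B).$$
Therefore $\|s_{i,D}\|^2\le2\tau^{-2}\log(1/p_{i,\Pi_D}(H_i))$. By~\eqref{eq:inv}, the logarithm exceeds $n_*\log2+r$ with probability at most $\exp(-r)$. Put $\omega_i=\sum_{t:i_t=i}\|d_t\|^2$. Lemma~\ref{lem:tools}(a) now gives, for every fixed $p\ge1$,
\begin{equation}\label{eq:omega}
(\E\omega_i^p)^{1/p}\le C_p\,n_*/\tau^2\le2C_pN^{1-3\alpha/4}.
\end{equation}

\emph{Step 2: choosing the directions.} Put $\Sigma_t=\sum_{r\le t}d_rd_r^\top$ and $\overline\Sigma_t=\E[\Sigma_t\mid\Pi_t]$. Start with an empty list and $P_0=I$. After bit $t$, append an orthonormal eigenbasis for the eigenvalues of $P_{t-1}\overline\Sigma_tP_{t-1}$ that exceed $\lambda$. Let $P_t$ be the projection onto the orthogonal complement of the current list, and let $k_t$ be the length of the list. All choices are functions of $\Pi_t$, and
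\begin{equation}\label{eq:light}
\|P_t\overline\Sigma_tP_t\|\le\lambda .
\end{equation}
Each appended vector lowers the trace by at least $\lambda$. Hence
\begin{align*}
\E\tr(P_t\overline\Sigma_t)+\lambda\E(k_t-k_{t-1})&\le\E\tr(P_{t-1}\overline\Sigma_t)=\E\tr(P_{t-1}\Sigma_t)\\
&\le\E\tr(P_{t-1}\overline\Sigma_{t-1})+\E\|d_t\|^2 .
\end{align*}
Summing over $t$ and using~\eqref{eq:omega}, we get $\E k_D\le\lambda^{-1}\sum_i\E\omega_i\le CN^{1-\alpha/2}$.

At time $D$, append one more vector if needed to put $\widehat x$ in the span. Then complete the list to an orthonormal basis $v_1,\ldots,v_N$. Markov's inequality proves the assertion about $\widehat x$.

Let $t_j\in\{1,\ldots,D\}$ be the time at which $v_j$ is appended. The $t_j$ are nondecreasing stopping times of the transcript, and $P_{t-1}=\sum_{j:t_j\ge t}v_jv_j^\top$. Let $A$ be the matrix with columns $A_j=S_{t_j}v_j$. Then
\begin{equation}\label{eq:transform}
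AV^\top=\sum_{t=1}^DM_t,\qquad M_t=\mathbf e_{i_t}(P_{t-1}d_t)^\top .
\end{equation}
The $M_t$ are martingale differences for $\sigma(H,\Pi_t)$.

\emph{Step 3: the matrix $A$ is small.} We prove that for every fixed $p\ge2$,
\begin{equation}\label{eq:A}
\sn{A}\le CN^{1/p}\sqrt\lambda\,\log N,
\end{equation}
where $C$ depends only on $p$ and $\alpha$.

Fix $t$ and condition on $\Pi_t$. By~\eqref{eq:product} the rows of $H$ are independent. So are the matrices
$$T_i=\sum_{r\le t:\,i_r=i}P_td_rd_r^\top P_t,$$
because $T_i$ is a function of $H_i$ and $\Pi_t$. They satisfy $\|T_i\|\le\omega_i$, and~\eqref{eq:light} bounds the sum of their conditional means. Apply Lemma~\ref{lem:tools}(d) to $T_i\mathbf 1\{\|T_i\|\le\omega\}$ and take a union bound over $t$. Use~\eqref{eq:omega} with large exponents to bound $\PP(\max_i\omega_i>\omega)$. We obtain an event $\mathcal E$ on which $\max_i\omega_i\le\omega$ and $\|P_t\Sigma_tP_t\|\le6\lambda$ for all $t$. Its complement has probability $O(N^{-r})$ for every fixed $r$. On $\mathcal E$,
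\begin{equation}\label{eq:corner}
\|P_{t-1}\Sigma_tP_{t-1}\|\le6\lambda+\|d_t\|^2\le7\lambda\qquad(1\le t\le D).
\end{equation}

Let $\mathcal T$ be the $D\times N$ matrix with entries $d_t^\top v_j\,\mathbf 1\{t\le t_j\}$. Then $\|\sum_tM_t^\top M_t\|=\|\mathcal T\|^2$. By~\eqref{eq:corner}, for any $t^*$, a submatrix whose rows have $t\le t^*$ and whose columns have $t_j\ge t^*$ has norm at most $\sqrt{7\lambda}$ on $\mathcal E$.

We use the classical dyadic decomposition of a triangle; see~\cite{kp}. Put the entries with $t=t_j$ in one class. Classify those with $t<t_j$ by the most significant binary digit in which $t$ and $t_j$ differ. There are at most $2+\log_2D$ classes. Each class is a union of submatrices of the kind just described, with disjoint rows and disjoint columns. Therefore
$$\|\mathcal T\|\le(2+\log_2D)\sqrt{7\lambda}\quad\text{on }\mathcal E.$$
Always $\|\mathcal T\|^2\le\sum_i\omega_i$. By~\eqref{eq:omega} and the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to $\E\|\mathcal T\|^p$. This bounds the second square function in Lemma~\ref{lem:tools}(b) by the right side of~\eqref{eq:A}.

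The matrix $\sum_tM_tM_t^\top$ is diagonal, and its $i$-th entry is at most $\omega_i$. So~\eqref{eq:omega} gives the same bound for the first square function. As $V$ is orthogonal, \eqref{eq:transform} and Lemma~\ref{lem:tools}(b) prove~\eqref{eq:A}.

\emph{Step 4: Gaussian answers.} Let $B_j(s)$ be $sHv_j$ plus a standard Brownian bridge in $\RR^N$. The bridges are independent of each other and of $(H,\Xi)$. With $t_{N+1}=D$, define
$$\mathcal F_{j-1}=\sigma(\Pi_{t_j},B_1,\ldots,B_{j-1}),\qquad\mathcal G_{j,s}=\mathcal F_{j-1}\vee\sigma(B_j(r):r\le s).$$
Then $v_j$ is $\mathcal F_{j-1}$-measurable, and $\mathcal F_{j-1}\subset\mathcal G_{j,s}\subset\mathcal F_j$.

Condition on $\mathcal F_{j-1}$. This fixes $\pi=\Pi_{t_j}$, the vectors $v_1,\ldots,v_j$, and the products $Hv_1,\ldots,Hv_{j-1}$. Since $t_j$ is a stopping time, the likelihood of $\pi$ is still given by~\eqref{eq:product}. The undetermined part of $H$ consists of $Hv_j$ and the restriction of $H$ to the complement of $v_1,\ldots,v_j$. Its density with respect to the Gaussian law is proportional to $\prod_ip_{i,\pi}(H_i)$.

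Integrate out the restriction to the complement. The resulting density $f$ of $Hv_j$ satisfies the hypotheses of Lemma~\ref{lem:tools}(e). Differentiation under the integral gives
$$\nabla\log f(Hv_j)=\E[S_{t_j}v_j\mid\mathcal F_{j-1},Hv_j]=\E[A_j\mid\mathcal G_{j,1}].$$
By that lemma and the tower property,
$$Z_j=Hv_j-\int_0^1\E[A_j\mid\mathcal G_{j,s}]\,ds$$
is standard Gaussian conditionally on $\mathcal F_{j-1}$. It is also $\mathcal F_j$-measurable. We have thus constructed an exploration.

For fixed $s$, the $\sigma$-fields $\mathcal G_{j,s}$ increase with $j$. Minkowski's inequality, Lemma~\ref{lem:tools}(c) and~\eqref{eq:A} give
$$\sn{HV-Z}\le C_p\sn{A}\le CN^{1/2-\alpha/8+1/p}\log N .$$
Take $p>40/\alpha$. Markov's inequality and~\eqref{eq:GH} complete the proof.
\end{proof}

\subsection{The Bound for All Protocols}
\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:reg} holds.\\
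(a) For every subquadratic sequence of protocols and every $\varepsilon>0$,
$$\PP\big(J_\varphi(\widehat x)\le\Val(\varphi)-\varepsilon\big)\to0 .$$
In particular, $\liminf_N\E J_\varphi(\widehat x)\ge\Val(\varphi)$.\\
(b) There are protocols with $O(N^2\log N)$ bits for which $J_\varphi(\widehat x)-\min_{x\in X^N}J_\varphi(x)\to0$ in probability.
\end{theorem}
\begin{proof}
(a) Suppose that the probability stays bounded away from zero along a subsequence. We make three reductions. Each preserves this property, possibly with a smaller $\varepsilon$.

First, we remove the rounds of play. In each such round, let the players post a profile $x'\in X^N$ within $N^{-2}$ of the intended profile $x$ in every coordinate. Player $i$ computes $f_i(x')$ and adds its own Gaussian noise. On $\{\|G\|\le3\sqrt N\}$, condition~\eqref{eq:regular} gives $\sum_i(f_i(x)-f_i(x'))^2\le CN^{-3}$. Given such a game and the coins of the original protocol, the chain rule bounds the relative entropy between the true and simulated observations by $CN^{-2}$. Pinsker's inequality shows that all probabilities change by $o(1)$.

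Let the players also post their final actions to within $N^{-2}$, and take the posted profile as the output. This changes $J_\varphi$ by $o(1)$ in probability. With $\alpha=\eta/4$, the new protocol has at most $N^{2-2\alpha}$ bits for large $N$.

Second, we fix the types and all the randomness other than $G$. The empirical law of the types converges to $\nu$ in probability. By averaging, we can choose the fixed values so that the empirical laws converge to $\nu$ and the conditional probability of success stays bounded away from zero.

Third, we limit each player to $n_*=\lceil N^{1-\alpha}\rceil$ charged bits. Suppose that player $i$ has just written its $n_*$-th bit and that the transcript is $\pi$. Use public randomness to draw a fresh standard Gaussian row conditioned to lie in $\mathcal S_{i,\pi}$. Compute all later bits of that player from the fresh row. Let $G'$ be the matrix after all replacements.

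Given any transcript $\pi$, the rows currently in use are independent Gaussians conditioned on the sets $\mathcal S_{i,\pi}$. Indeed, both writing a bit and replacing a row preserve this property. So the pair consisting of the transcript and $G'$ has the law of the original transcript and $G$. At most $N^{1-\alpha}$ rows are replaced. By the Cauchy--Schwarz inequality, the values of $J_\varphi(\widehat x)$ computed with $G$ and with $G'$ differ by at most
$$LRN^{-\alpha/2}\big(\|G\|+\|G'\|\big)/\sqrt N,$$
which tends to zero in probability. Fix the new public randomness by averaging. The bits computed from fresh rows are now free.

Theorem~\ref{thm:lift} applies to the resulting protocol. Keep the first $k=\lfloor N^{1-\alpha/4}\rfloor$ steps of its exploration. With probability $1-o(1)$ we have $\widehat x=\sqrt N\,Vc$ for some $c\in\RR^k$ with $\|c\|\le R$, and
$$\|z(\widehat x)-Zc\|_N=\|(GV-Z)c\|_N\le RN^{-\alpha/10}.$$
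Proposition~\ref{prop:explore} and~\eqref{eq:regular} now give a contradiction. The statement on expectations follows because $|J_\varphi|\le C(1+\|G\|/\sqrt N)$ is uniformly integrable.

(b) Each player posts its type and the entries of its row, clipped to $[-N,N]$, to within $1/N$. With probability $1-o(1)$ the posted matrix is within $1$ of $G$ in operator norm, and $\|G\|\le3\sqrt N$. The criterion of the posted game is then uniformly within $C/\sqrt N$ of $J_\varphi$. All players output a fixed minimizer of that criterion.
\end{proof}

Under Assumptions~\ref{as:reg} and~\ref{as:id}, Theorems~\ref{thm:upper} and~\ref{thm:lower} match. The best asymptotic performance of silent players with noisy samples is exactly that of informed players with $N^{2-\eta}$ bits. Neither theorem uses convexity or monotonicity.

\section{Nash Equilibria and Examples}\label{sec:NE}
We now decide when the common value is zero for the Nash gap. This requires one more assumption.

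\begin{assumption}\label{as:convex}
The function $u$ is differentiable and $\beta$-strongly convex in $y$ for some $\beta>0$. The derivative $\partial_yu$ is Lipschitz in $(z,a)$, uniformly in $(y,\theta)$.
\end{assumption}

The best response $b(z,a,\theta)=\arg\min_{y\in X}u(y,z,a,\theta)$ is then continuous, and it is Lipschitz in $(z,a)$. Let $\zeta$ be standard Gaussian and independent of $\theta\sim\nu$. We call $(a,Q)\in X\times[0,R^2]$ \emph{self-consistent} if
$$a=\E\,b(\sqrt Q\zeta,a,\theta),\qquad Q=\E\,b(\sqrt Q\zeta,a,\theta)^2 .$$
Such a pair exists by Brouwer's theorem. Put
$$\kappa(a,Q)=\E\big[\partial_zb(\sqrt Q\zeta,a,\theta)^2\big]\quad\text{for }Q>0,\qquad\kappa(a,0)=0.$$
The inequality $\kappa\le1$ is the familiar stability condition of mean-field theory~\cite{scs,od,bunin,bolthausen}. The next theorem shows that it also governs arbitrary communication.

\begin{theorem}\label{thm:nash}
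Suppose that $u$ is regular and satisfies Assumptions~\ref{as:id} and~\ref{as:convex}. Put $\Val_{\rm NE}=\Val(\varphi_{\rm NE})$, and let $\varepsilon>0$.\\
(a) Some rule without information exchange, with a number of rounds independent of $N$, has $\limsup_N\E\,\Gap(\widehat x)\le\Val_{\rm NE}+\varepsilon$.\\
(b) Every subquadratic sequence of protocols has $\Gap(\widehat x)\ge\Val_{\rm NE}-\varepsilon$ with probability tending to one. With $O(N^2\log N)$ bits one can achieve $\Gap(\widehat x)\to0$ in probability.\\
(c) $\Val_{\rm NE}=0$ if and only if some self-consistent pair has $\kappa(a,Q)\le1$.
\end{theorem}
\begin{proof}
A deviation by player $i$ changes its field by at most $R|G_{ii}|/\sqrt N$ and the mean action by at most $R/N$. Hence
$$\sup_{x\in X^N}|\Gap(x)-J_{\varphi_{\rm NE}}(x)|\le LR\Big(\frac{\max_i|G_{ii}|}{\sqrt N}+\frac1N\Big),$$
and the right side tends to zero in mean. By Brouwer's theorem the map $x\mapsto(b(z_i(x),\bar x,\theta_i))_i$ has a fixed point, so $\min_xJ_{\varphi_{\rm NE}}(x)=0$. Parts (a) and (b) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.

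For (c), let $b_n(\theta)$ be the coefficients of $\zeta\mapsto b(\sqrt Q\zeta,a,\theta)$ in the orthonormal Hermite basis. For $r\in[0,1]$ put $\Psi_{a,Q}(r)=\sum_{n\ge0}r^n\,\E b_n(\theta)^2$. For any filtration and Brownian motion as in Definition~\ref{def:control}, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\E\big[(\E[b(W_Q,a,\theta)\mid\mathcal A_{rQ}])^2\big]=\Psi_{a,Q}(r).
\end{equation}
This quantity is convex in $r$ and continuous in $(a,Q)$. At a self-consistent pair, $\Psi_{a,Q}(1)=Q$ and $\Psi_{a,Q}'(1)=\sum_nn\,\E b_n(\theta)^2=Q\kappa(a,Q)$. Thus, at such a pair,
\begin{equation}\label{eq:kappa}
\kappa(a,Q)\le1\quad\Longleftrightarrow\quad\Psi_{a,Q}(r)\ge rQ\ \text{ for all }r\in[0,1].
\end{equation}
If $\kappa(a,Q)\le1$, then $Y=b(W_Q,a,\theta)$ is admissible and has value zero.

Conversely, suppose that $\Val_{\rm NE}=0$. Since $\varphi_{\rm NE}\ge\frac\beta2(y-b(z,a,\theta))^2$, there is a sequence of admissible controls along which $\delta^2=\E(Y-b(W_Q,a,\theta))^2\to0$, where $a=\E Y$. Conditional expectation is a contraction in $L^2$. So~\eqref{eq:adm} and~\eqref{eq:mehler} give $\sqrt{rQ}\le\sqrt{\Psi_{a,Q}(r)}+\delta$. Any limit point of the pairs $(a,Q)$ is self-consistent and satisfies the right side of~\eqref{eq:kappa}.
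\end{proof}

We return to Example~\ref{ex:cournot}. Up to an error that vanishes in operator norm, the symmetric part of the Jacobian of $(\partial_{x_i}f_i)_i$ is
$$I+\frac\mu N\mathbf 1\mathbf 1^\top+\frac{g}{2\sqrt N}(G+G^\top).$$
By the convergence of the spectral edge of a Wigner matrix and interlacing, its least eigenvalue tends to $1-\sqrt2\,g$. With probability tending to one, the game is therefore strongly monotone if $g<1/\sqrt2$ and is not monotone if $g>1/\sqrt2$. The need for messages starts at twice this value. The number $\sqrt2$ is also the stability threshold predicted for Lotka--Volterra dynamics with independent interactions~\cite{bunin}.

\begin{proposition}\label{prop:cournot}
In Example~\ref{ex:cournot}, fix $\mu>0$ and $g>0$ with $g\ne\sqrt2$. For all sufficiently large $R$, we have $\Val_{\rm NE}=0$ if $g<\sqrt2$, and $\Val_{\rm NE}>0$ if $g>\sqrt2$.
\end{proposition}
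\begin{proof}
Let $R\ge1$ and let $(a,Q)$ be self-consistent. Then $Q>0$, because $b(0,0)=1$. Put $m=1-\mu a\le1$ and $\xi=m-g\sqrt Q\zeta$. The best response $b$ is the projection of $\xi$ onto $[0,R]$, so $\kappa=g^2\PP(0<\xi<R)$. Gaussian integration by parts gives $\kappa Q=\E[b\,(\xi-m)]$, that is,
\begin{equation}\label{eq:cournot}
(\kappa-1)Q=R\,\E(\xi-R)_+-ma .
\end{equation}
In particular, $m\le0$ implies $\kappa>1$.

If $m>0$, then $1/\mu>a\ge\E\min\{g\sqrt Q\,\zeta_+,R\}$. So $Q$ stays bounded along any sequence of such pairs with $R\to\infty$. Along such a sequence, $\PP(\xi\ge R)\to0$ and $R\,\E(\xi-R)_+\to0$.

Let $g>\sqrt2$. Pairs with $m>0$ have $\kappa\ge g^2(\frac12-\PP(\xi\ge R))>1$ for large $R$. Hence every pair has $\kappa>1$.

Let $g<\sqrt2$. If $m\le0$, then $\kappa\le g^2/2<1$, contrary to what we found above. So $m>0$. Suppose that $\kappa>1$ along a sequence with $R\to\infty$. Then~\eqref{eq:cournot} gives $ma\to0$. Since $a\ge m/2$, we get $m\to0$ and $a\to1/\mu$. As $Q\ge a^2$, it follows that $\kappa\le g^2\PP(\xi>0)\to g^2/2<1$, a contradiction. Theorem~\ref{thm:nash}(c) completes both cases.
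\end{proof}

Full disclosure can also matter in games whose equilibrium is trivial.

\begin{example}
(Pure externalities). Let $u(y,z)=\frac12(y-R/2)^2+gz$ with $g>0$. This game is strongly monotone, and its average equilibrium cost tends to zero. Since $\E W_Q=0$ for every control, $\Val(u)=0$. On the other hand, the normalized column sums of $G$ are independent standard Gaussians. The law of large numbers gives
$$\min_{x\in X^N}J_u(x)\ \longrightarrow\ \E\min_{y\in X}\Big[\tfrac12(y-R/2)^2+g\zeta y\Big]<0 .$$
By Theorem~\ref{thm:lower}, a fixed improvement on the equilibrium cost is possible, but no subquadratic protocol finds one. This special case is close to the known lower bounds for distributed mean estimation~\cite{bgmnw}.
\end{example}

\section{Conclusions}\label{sec:con}
In regular and identifiable games with scalar actions and independent Gaussian interactions, subquadratic information exchange does not improve the limit of any regular population average. One control problem gives the best performance both with and without it. Under Assumption~\ref{as:convex}, the same problem decides whether approximate equilibria need no messages or $N^{2-o(1)}$ bits.

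Several questions remain. Our algorithm is tuned to the population model, and we give no bound on its number of rounds in terms of $\varepsilon$. The simulation theorem uses Gaussian entries and independent rows, so it does not cover correlation between $G_{ij}$ and $G_{ji}$. We also do not know whether $N^{2-\eta}$ can be replaced by $o(N^2)$.

\begin{thebibliography}{99}\small
\bibitem{li} H. Li, A. Sheng, Y. Peng, and L. Wang. Efficient distributed learning in stochastic non-cooperative games without information exchange. arXiv:2201.11324, 2022.
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37, 1992.
\bibitem{bravo} M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave $N$-person games. In \emph{NeurIPS}, 2018.
\bibitem{dfr} D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. In \emph{IEEE CDC}, 2022.
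\bibitem{hm} S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior}, 69, 2010.
\bibitem{br} Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. In \emph{STOC}, 2017.
\bibitem{gr} M. G\"o\"os and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. In \emph{FOCS}, 2018.
\bibitem{od} M. Opper and S. Diederich. Phase transition and $1/f$ noise in a game dynamical model. \emph{Physical Review Letters}, 69, 1992.
\bibitem{gf} T. Galla and J. D. Farmer. Complex dynamics in learning complicated games. \emph{Proceedings of the National Academy of Sciences}, 110, 2013.
\bibitem{cg} D. Chan and T. Galla. Complex dynamics in the Sherrington--Kirkpatrick game. arXiv:2607.02422, 2026.
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. \emph{Physical Review Letters}, 61, 1988.
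\bibitem{bunin} G. Bunin. Ecological communities with Lotka--Volterra dynamics. \emph{Physical Review E}, 95, 2017.
\bibitem{mw} A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.
\bibitem{ams} A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. \emph{Annals of Probability}, 49, 2021.
\bibitem{hs} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In \emph{FOCS}, 2022.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21, 2020.
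\bibitem{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325, 2014.
\bibitem{mz} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.
\bibitem{fy} D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1, 2006.
\bibitem{burkholder} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.
\bibitem{px} G. Pisier and Q. Xu. Non-commutative martingale inequalities. \emph{Communications in Mathematical Physics}, 189, 1997.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
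\bibitem{follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.
\bibitem{kp} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.
\end{thebibliography}

\end{document}
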